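\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\TR}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\arabic*.,leftmargin=*}
\newcommand{\pf}{\par\nobreak Proof:\quad}

\begin{document}

\title{The number of SVM calls needed\\
for multiple kernel learning under elastic-net constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many calls to an SVM solver are needed to learn a
combination of $Q$ kernels to relative accuracy $\eps$ when the weights satisfy
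$\eta\|\theta\|_1+(1-\eta)\|\theta\|_2^2\le1$. Up to logarithmic factors, and for
all values of the three parameters, the answer is
\[
\min\Bigl\{\,Q,\ \Bigl(\frac Q\eps\Bigr)^{1/3},\
\Bigl(Q+\frac{\eta^2Q^2}{(1-\eta)\,\eps}\Bigr)^{1/5}\Bigr\}.
\]
The lower bound holds for every randomized method that reaches the data through
the solver, and a deterministic method attains it. In particular, each fixed
$0<\eta<1$ has a high-accuracy regime of complexity $(Q^2/\eps)^{1/5}$, which
occurs for neither of the two norms that the elastic net combines.
\end{abstract}

\section{Introduction}

This paper establishes the limits of wrapper methods for multiple kernel learning
(MKL) with the elastic-net constraint of \citet{yang}. A wrapper repeatedly
chooses kernel weights and passes the combined kernel to an ordinary SVM solver.
Examples are given by \citet{sonnenburg}, \citet{simplemkl} and \citet{xu}.

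For the elastic net, \citet{citi} showed that the weight update and the stopping
test can both be computed by short routines, so that the SVM solver is the only
external component. That work proves the convergence of the two routines and
measures the number of outer iterations experimentally. We ask how small the
number of SVM calls can be made by any choice of update, and how this depends on
the mixing parameter $\eta$.

The closest earlier results count weighted least-squares solves in regression
with $Q$ coordinates. They correspond to the two ends of the range of $\eta$. For
$\ell_1$ and $\ell_\infty$ regression, the analogue of $\eta=1$, the exponent
$1/3$ goes back to \citet{ckmst}. \citet{enevladu} use
$\tilde O(Q^{1/3}\eps^{-2/3}+\eps^{-2})$ solves, and \citet{carmon} use
$\tilde O(Q^{1/3}\eps^{-2/3})$ for $\ell_\infty$; see \citet{manoj} for a recent
version with groups. For $\ell_4$ regression, the analogue of $\eta=0$,
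$\tilde O(Q^{1/5})$ solves suffice \citep{bullins,adil,env}. The lower bounds of
\citet{carmon} and \citet{cesa} concern other resources, namely ball oracles and
entries of a kernel matrix. We know of no published lower bound for all MKL
wrappers.

Our main contribution is the complexity between the two ends. It contains a term
$(\eta^2Q^2/((1-\eta)\eps))^{1/5}$ that appears in none of these results, and we
prove that this term is both necessary and sufficient.

Section~\ref{sec:problem} defines wrappers and states the result.
Section~\ref{sec:lower} constructs the hard training sets, and
Section~\ref{sec:upper} gives the matching algorithm.
Section~\ref{sec:discussion} discusses the scope of the result. The lemmas are
proved in Appendix~\ref{sec:proofs}.

\subsection{Notation}

We write $\succeq$ and $\succ$ for componentwise inequalities, $\circ$ for the
componentwise product, $\ones$ for the all-ones vector and $\mathbf e_k$ for a
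coordinate vector. Scalar functions act on vectors componentwise. Throughout,
\[
\kappa=1-\eta,\quad \varphi(t)=\eta t+\kappa t^2,\quad
q(t)=\varphi'(t)=\eta+2\kappa t,\quad
c(\theta)=\sum_k\varphi(\theta_k),\quad \chi=\frac{\eta^2}{\kappa\eps},
\]
with $\chi=\infty$ when $\eta=1$. A tilde on $O$ or $\Theta$ hides powers of
$\log(2Q/\eps)$. Symbols introduced in Section~\ref{sec:lower} or
Section~\ref{sec:upper} are local to that section and its proofs.

\section{Wrappers for the elastic-net constrained MKL problem}
\label{sec:problem}

\subsection{Formulation}

Let $G_1,\dots,G_Q$ be positive semidefinite Gram matrices on $N$ examples with
labels $y\in\{-1,1\}^N$, and let $C>0$. The optimal value of the SVM with kernel
weights $\theta\succeq0$ is
\begin{equation}\label{eq:J}
J(\theta)=\max_{0\preceq\alpha\preceq C\ones,\ y\TR\alpha=0}\
\ones\TR\alpha-\frac12\sum_k\theta_ku_k(\alpha),\qquad
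u_k(\alpha)=(\alpha\circ y)\TR G_k(\alpha\circ y).
\end{equation}
The MKL problem is to minimize $J$ over $\Theta=\{\theta\succeq0:c(\theta)\le1\}$.
Let $J^*$ be the minimum. We call $\theta\in\Theta$ \emph{$\eps$-optimal} if
$J(\theta)\le(1+\eps)J^*$.

The function $J$ is convex, nonnegative and nonincreasing in each weight.
Replacing $\alpha$ by $t\alpha$ shows that $J(t\theta)\le J(\theta)/t$ for
$0<t\le1$. Since $\ones/Q\in\Theta\subseteq[0,1]^Q$, it follows that
\begin{equation}\label{eq:range}
J(\ones)\le J^*\le J(\ones/Q)\le Q\,J(\ones).
\end{equation}

A \emph{wrapper} is an algorithm that knows $Q,\eta,\eps,C$ and $y$, and learns
about the Gram matrices only through \emph{calls}. In a call it submits any
nonzero $\theta\succeq0$, feasible or not. It receives the maximizer $\alpha$ of
\eqref{eq:J} of least Euclidean norm, together with the entries of every $G_k$ on
all pairs of support vectors (examples with $\alpha_\ell>0$). Its computation and
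memory are unlimited.

An answer determines $J(\theta)$ and all the $u_k(\alpha)$. Hence Algorithm~1 of
\citet{citi} is a wrapper, as are cutting-plane and gradient methods applied to
$J$. Let $\cN(Q,\eta,\eps)$ be the least $M$ such that some randomized wrapper,
making at most $M$ calls, outputs an $\eps$-optimal point with probability at
least $1/2$ on every instance.

\subsection{Main result}

\begin{theorem}\label{th:main}
There are absolute constants $c_0,c_1>0$ such that, for all $Q\ge2$,
$\eta\in[0,1]$, $\eps\in(0,1]$ and $C>0$,
\[
\frac{c_0\,\cT}{\log Q}-1\ \le\ \cN(Q,\eta,\eps)\ \le\ c_1\,\cT\log^5\frac{2Q}\eps,
\qquad
\cT=\min\bigl\{Q,\ (Q/\eps)^{1/3},\ (Q+\chi Q^2)^{1/5}\bigr\}.
\]
The lower bound holds already for linear kernels on single features and $O(\cT)$
examples. The upper bound is attained by a deterministic wrapper that uses only
$\ones\TR\alpha$ and $u(\alpha)$.
\end{theorem}

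Comparing the three terms gives the following two cross-sections.

\begin{corollary}\label{cor:regimes}
Up to logarithmic factors, $\cN(Q,\eta,\eps)$ is as follows.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
\multicolumn{2}{l}{For fixed $0<\eta<1$:}&\multicolumn{2}{l}{For fixed $\eps$:}\\[3pt]
$(Q/\eps)^{1/3}$ & if $\eps\ge Q^{-1/2}$, & $Q^{1/5}$ & if $\eta\le Q^{-1/2}$,\\
$(Q^2/\eps)^{1/5}$ & if $Q^{-3}\le\eps\le Q^{-1/2}$, &
$(\eta Q)^{2/5}$ & if $Q^{-1/2}\le\eta\le Q^{-1/6}$,\\
$Q$ & if $\eps\le Q^{-3}$; & $Q^{1/3}$ & if $\eta\ge Q^{-1/6}$.
\end{tabular}
\end{center}
\end{corollary}

For example, at $\eps=Q^{-2}$ the complexity is $\tilde\Theta(Q^{1/5})$ for
$\eta=0$, $\tilde\Theta(Q^{4/5})$ for $\eta=1/2$, and $\tilde\Theta(Q)$ for
$\eta=1$.

\section{Lower bound}
\label{sec:lower}

We hide $T$ examples in a grid whose columns are kernels. A good solution must
give a large weight to every occupied column, but one call exposes only a thin
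strip of the grid. The strips are thin because the rows have staggered offsets,
a device borrowed from the lower bounds of \citet{ny}.

\subsection{A family of hard training sets}

Let $T=\lfloor c_2\cT\rfloor$, where $c_2>0$ is a small absolute constant. We may
assume $T\ge1$. We may also assume $C=2$: for other values, scaling all features
by $\sqrt{2/C}$ multiplies $J$ and $\alpha$ by $C/2$.

The examples lie in $\R^Q$ and the $k$-th kernel is $K_k(x,x')=x_kx'_k$. Call the
first $n=\lfloor Q/2\rfloor$ coordinates \emph{columns} and the other $n'=Q-n$
\emph{anchors}. Define $t_0>0$ by $n'\varphi(t_0)=1$ and put
$E_0=n't_0q(t_0)\in[1,2]$. With the convention $1/0=\infty$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\beta^2=\eta+2\sqrt{\kappa\eps/n},\qquad
\omega=\min\Bigl\{\frac1{2\eta T},\sqrt{\frac{\eps}{\kappa T}}\Bigr\},\\
D=\eta T\omega,\qquad \Gamma=512\,\eps,\qquad g=2(D+\Gamma),
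\end{gathered}
\end{equation}
where $\beta>0$, and let $\rho>0$ solve $\omega(2\beta\rho+\rho^2/T)=\Gamma$.
Let $\mathbf a$ equal $\sqrt{q(t_0)}$ on the anchors and $0$ elsewhere. Let
$\mathbf b$ equal $\beta$ on the columns and $0$ elsewhere.

A \emph{cell} is a pair $(t,k)\in\{1,\dots,T\}\times\{1,\dots,n\}$. A
\emph{placement} assigns a cell $(t_\ell,k_\ell)$ to each $\ell=1,\dots,T$, with
repetitions allowed. Its training set has one negative example at the origin and
the positive examples
\[
x_0=(1+g)\,\mathbf a,\qquad
x_\ell=(1+\eps t_\ell/T)\,\mathbf a+\mathbf b+\rho\,\mathbf e_{k_\ell}
\quad(1\le\ell\le T).
\]

Write $\langle x,x'\rangle_\theta=\sum_k\theta_kx_kx'_k$ and
\begin{equation}\label{eq:E}
E(\theta)=\min\Bigl\{\Bigl\|\sum_{\ell=0}^T\lambda_\ell x_\ell\Bigr\|_\theta^2:
\lambda\succeq0,\ \sum_\ell\lambda_\ell=1\Bigr\}.
\end{equation}
A feasible $\alpha$ has some entry $S\in[0,2]$ on the negative example and
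entries $S\lambda_\ell$ on the positive ones. Therefore
$J(\theta)=\max_{0\le S\le2}(2S-S^2E(\theta)/2)$. This is a nonincreasing function
of $E(\theta)$ and equals $2/E(\theta)$ when $E(\theta)\ge1$. The optimal $S$ is
unique and positive, so the solver returns the least-norm minimizer $\lambda$ of
\eqref{eq:E}, scaled by $S$.

Call a column \emph{heavy} for $\theta$ if its weight exceeds four times the mean
weight of the columns. At most $n/4$ columns are heavy.

\begin{lemma}\label{le:hard}
If $c_2$ is small enough, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item For every placement and every $\eps$-optimal $\theta$, all the columns
$k_1,\dots,k_T$ are heavy for $\theta$.
\item Every nonzero $\theta\succeq0$ has a list of at most $Q^8$ sets of cells,
each of size at most $2n$, with the following property. For every placement, some
set in the list contains the cells of all support vectors among $x_1,\dots,x_T$.
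The list does not depend on the placement.
\end{enumerate}
\end{lemma}

\subsection{Counting argument}

The argument resembles sample compression \citep{lw}. Choose the placement
uniformly at random and consider a deterministic wrapper making at most
$M\le T/8$ calls. To \emph{open} a cell means to learn which indices $\ell$ are
placed in it.

For each string $\sigma\in\{1,\dots,Q^8\}^M$, define a search procedure that
simulates the wrapper. At the $j$-th call it opens the cells of the $\sigma_j$-th
set in the list of Lemma~\ref{le:hard}(b). It answers the call by solving the SVM
on the origin, $x_0$ and the examples in that set. When the wrapper outputs a
point, the procedure opens all cells in the heavy columns of that point. It stops
if an instruction is undefined or more than $M$ calls are made. In total it opens
at most $2nM+nT/4\le nT/2$ cells.

Any adaptive procedure that opens at most half of the cells finds all $T$
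examples with probability at most $2^{-T}$. To see this, let it go on to open all
remaining cells, never opening a cell twice, and record the time at which each
example is found. These times determine the run and hence the placement. The map
from placements to $\{1,\dots,nT\}^T$ is thus a bijection, and the $T$ times are
independent and uniform.

A least-norm SVM solution is unchanged when examples outside its support are
deleted. By Lemma~\ref{le:hard}(b), each placement therefore has a string
$\sigma$ for which the simulation reproduces the true run. If the wrapper
succeeds, Lemma~\ref{le:hard}(a) shows that this procedure finds every example.
A union bound over $\sigma$ gives
\[
\Pr(\text{the output is $\eps$-optimal})\le Q^{8M}\,2^{-T}.
\]
The same holds for a randomized wrapper, by conditioning on its random choices.
Success probability $1/2$ thus requires $M\ge(T-1)/(8\log_2Q)$, an inequality that
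also holds when $M>T/8$. This proves the lower bound of Theorem~\ref{th:main}.

\section{Upper bound}
\label{sec:upper}

The term $Q$ in $\cT$ is classical. For a convex function with values in $[-B,B]$
on a convex body in $\R^Q$, the centre-of-gravity method has error at most
$2B(1-1/e)^{M/Q}$ after $M$ evaluations of the value and a subgradient
\citep[Theorem~2.1]{bubeck}. Apply it to $J$, which has subgradient $-u/2$, on
$(1-\eps/4)\Theta+\eps\ones/(4Q)$. On this body $J\le4QJ^*/\eps$, and its minimum
is at most $(1+\eps/2)J^*$. So $O(Q\log(2Q/\eps))$ calls suffice.

The rest of this section attains
\[
\cT_0=\min\bigl\{(Q/\eps)^{1/3},\ (Q+\chi Q^2)^{1/5}\bigr\}.
\]
Dividing $\eps$ by a constant changes $\cT_0$ by at most a constant factor. We
may therefore assume $\eps\le1/8$ and seek a $27\eps$-optimal point.

\subsection{Penalized objective function}

For a multiplier $\mu>0$, let $\Phi(\theta)=J(\theta)/\mu+c(\theta)$.

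\begin{lemma}\label{le:bisect}
Suppose that, for any positive $\mu\ge\eps J(\ones)$, a routine finds
$\theta_\mu\succeq0$ with
\begin{equation}\label{eq:goal}
\Phi(\theta_\mu)\le(1+\eps)\inf_{\theta\succeq0}\Phi(\theta)+\eps.
\end{equation}
Then one call and $O(\log(Q/\eps))$ runs of the routine yield a $27\eps$-optimal
point.
\end{lemma}

Fix such a $\mu$. With the constraint replaced by a penalty, the weighted sum of
reciprocals studied by \citet{citi} separates into the scalar problems
\[
\psi(w)=\inf_{t>0}\Bigl\{\frac{w^2}t+\varphi(t)\Bigr\}\qquad(w\ge0).
\]
For $w>0$ the minimizer solves $w=W(t)$, where $W(t)=t\sqrt{q(t)}$. For a vector
$w$ write $\Psi(w)=\sum_k\psi(w_k)$.

\begin{lemma}\label{le:scalar}
The functions $\psi$ and $W$ are convex and increasing, and $1/W$ is convex.
For $t,t',\gamma>0$ and $w\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\psi(W(t))=tq(t)+\varphi(t)$ and $\psi'(W(t))=2\sqrt{q(t)}$;
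\item $\psi(w)\ge\max\{2\sqrt\eta\,w,\ w-1\}$, and $\psi(w)\le2w$ if $w\le1$;
\item $\psi(W(t'))\ge\psi(W(t))+\psi'(W(t))\,(W(t')-W(t))+\kappa(t'-t)^2$;
\item $|W(t')-W(t)|$ is between $1$ and $3/2$ times $|t'-t|\sqrt{q(\max\{t,t'\})}$;
\item $2tq(t)\ge\gamma$ implies $t\ge\gamma/(2\eta+2\sqrt{\kappa\gamma})$.
\end{enumerate}
\end{lemma}

Each feasible $\alpha$ defines a \emph{cut}, the nonincreasing affine function
\[
h_\alpha(w)=a-2v\TR w,\qquad a=\ones\TR\alpha/\mu,\qquad
v_k=\sqrt{u_k(\alpha)/(2\mu)}.
\]
A \emph{model} is a function $F=\Psi+\max_\alpha h_\alpha$ on $w\succeq0$, where
the maximum runs over $\alpha=0$ and the answers received so far. Thus
$F\ge\Psi\ge0$. The next lemma shows that a model gives a lower bound on $\Phi$,
and it estimates the effect of one averaging step.

\begin{lemma}\label{le:step}
\begin{enumerate}[label=(\alph*)]
\item Every model satisfies $\min F\le\Phi(\theta)$ for all $\theta\succeq0$.
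\item Let $p,z,z^+\succ0$, $0<\tau<1$ and $d=z^+-z$. Let $\alpha$ be the answer at
$\theta=(1-\tau)p+\tau z$, and define
\begin{equation}\label{eq:update}
p_k^+=\begin{cases}
\theta_k&\text{if $d_k<0$ and $v_k^2\ge q(\theta_k)$},\\
(1-\tau)p_k+\tau z_k^+&\text{otherwise}.
\end{cases}
\end{equation}
Then $p^+\succeq(1-\tau)p+\tau z^+$, and every model $F$ containing $h_\alpha$
satisfies
\begin{equation}\label{eq:step}
\Phi(p^+)\le(1-\tau)\Phi(p)+\tau F(W(z^+))
+\tau^2\sum_k\frac{(\eta+2\kappa|d_k|)\,d_k^2}{(1-\tau)p_k}
+2\tau\kappa\|d\|_2^2.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Iterative minimization algorithm}

Inequality \eqref{eq:step} has the form used in accelerated methods
\citep{nesterov,lan}. It asks for targets $z$ that nearly minimize the model and
move little when a cut is added. On coordinates where $p_k$ is large, the
quadratic part of the elastic net limits this movement. On the other coordinates
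we average over random linear perturbations of the model. This adapts the Steiner
point used for chasing convex bodies \citep{bklls,sellke,argue}, and the next
lemma is a truncated Gaussian form of the movement estimate of \citet{bklls}.

Put
\[
L=3000\log(2Q/\eps),\qquad T=\lceil L^3\cT_0\rceil,\qquad\tau=1/T.
\]
Let $\xi$ be a standard Gaussian vector conditioned on the cube
$[-\sqrt L,\sqrt L]^Q$.

\begin{lemma}\label{le:gauss}
If $f$ is continuously differentiable on the cube and $0\le f\le B$, then
\[
\|\Ex\nabla f(\xi)\|_2\le\sqrt L\;\Ex f(\xi)+2\sqrt Q\,Be^{-L/2}.
\]
\end{lemma}

The algorithm works in phases. A phase starts with a point $p^0\succ0$ and a
bound $\Delta$ on its error. It fixes
\begin{equation}\label{eq:phase}
\gamma=\frac\Delta{QL},\qquad I=\{k:\kappa p_k^0T^2\le L\eta\},\qquad
s_k=\begin{cases}L\sqrt{\Delta/(T^3p_k^0)}&k\in I,\\0&k\notin I.\end{cases}
\end{equation}
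For a model $F$, define
\begin{equation}\label{eq:H}
H_F(\xi)=\min_{w\succ0}\Bigl\{F(w)-\gamma\sum_k\log w_k-\sum_k\xi_ks_kw_k\Bigr\},
\qquad z(F)=W^{-1}\bigl(\Ex\,w_F(\xi)\bigr),
\end{equation}
where $w_F(\xi)$ is the minimizer, whose existence is shown below. As with an
analytic centre, the logarithms ensure that a weight is small only if all near
minimizers of the model are small in that coordinate. This keeps the perturbation
of the next phase harmless. Algorithm~\ref{alg} gives the full procedure.

\begin{algorithm}[ht]
\DontPrintSemicolon
$F\leftarrow\Psi$;\quad $\Delta\leftarrow2Q/\eps$;\quad
$p\leftarrow\varphi^{-1}(1/\eps)\,\ones$\;
\While{$\Delta>\eps\max\{1,\min F\}$}{
  $p^0\leftarrow p$; fix $\gamma,I,s$ by \eqref{eq:phase}\;
  \Repeat{$2T$ steps have been accepted in this phase}{
    call the solver at $\theta=(1-\tau)p+\tau z(F)$\;
    add the resulting cut to $F$, obtaining $F^+$\;
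    \If{$\Ex[H_{F^+}(\xi)-H_F(\xi)]\le\Delta/T$}{
      accept: $p\leftarrow p^+$ from \eqref{eq:update}, with $z=z(F)$ and $z^+=z(F^+)$\;
    }
    $F\leftarrow F^+$\;
  }
  $\Delta\leftarrow\Delta/2$\;
}
\Return $p$\;
\caption{Minimize the penalized objective function.}\label{alg}
\end{algorithm}

\subsection{Convergence analysis}

Let $F_0$ be the model at the start of a phase, and put $m_0=\min F_0$ and
$X_F(w)=F(w)-m_0+\Delta$. We show that the following conditions hold whenever the
outer loop is tested:
\begin{align}
&\Phi(p^0)\le m_0+\Delta,\tag{P1}\\
&\gamma\sum_k\frac{w_k}{W(p_k^0)}\le12\,X_{F_0}(w)\quad\text{for all }w\succeq0,\tag{P2}\\
&p_k^0\ge\frac{\gamma}{8(\eta+\sqrt{\kappa\gamma})}\quad\text{for all }k.\tag{P3}
\end{align}

Initially $m_0=0$ and $p^0=t\ones$, with $t\ge1$ and $\varphi(t)=1/\eps\ge\gamma$.
Then $\Phi(p^0)\le(1+Q)/\eps$, which gives (P1). Since $\psi$ is convex,
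$\psi(0)=0$ and $\psi(W(t))\ge\gamma$, we have
$\gamma w_k/W(t)\le\psi(w_k)+\gamma$, which gives (P2).
Lemma~\ref{le:scalar}(e) gives (P3).

Now assume (P1)--(P3) at the start of a phase that is executed, so that
\begin{equation}\label{eq:active}
\eps\max\{1,m_0\}<\Delta\le2Q/\eps.
\end{equation}
Every model $F$ of the phase has $F\ge F_0$ and $X_F\ge\Delta$. By (P1) and
Lemma~\ref{le:step}(a), its minimum $m$ lies in $[m_0,m_0+\Delta]$.

\paragraph{Size of the perturbation.}
We claim that, for all $w\succeq0$ and all $\xi$ in the cube,
\begin{equation}\label{eq:pert}
\Bigl|\sum_k\xi_ks_kw_k\Bigr|\le X_F(w)/100.
\end{equation}
If $\eta=0$ then $I$ is empty, so suppose $\eta>0$ and write $X=X_F(w)$. On $I$
we have $q(p_k^0)\le3\eta$, and (P2) gives
\[
\sum_{k\in I}w_k/p_k^0\le21\sqrt\eta\,QL\,X/\Delta.
\]
We use this in two ways. First, if $\kappa>0$, we multiply it by the bound
$(p_k^0)^{1/2}\le(L\eta/\kappa)^{1/2}/T$ and use $\Delta\ge\eps$. Second, we
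combine it by Cauchy--Schwarz with
$\sum_kw_k\le F(w)/(2\sqrt\eta)\le X/(\eps\sqrt\eta)$, which follows from
Lemma~\ref{le:scalar}(b) and \eqref{eq:active}. The two estimates give
\begin{equation}\label{eq:width}
\Bigl(\sum_{k\in I}\frac{w_k}{\sqrt{p_k^0}}\Bigr)^2
\le441\,L^3\min\Bigl\{\frac{\chi Q^2}{T^2},\frac Q\eps\Bigr\}\frac{X^2}\Delta
\le\frac{441\,T^3X^2}{L^6\Delta},
\end{equation}
where the last step uses $T\ge L^3\cT_0$. The left side of \eqref{eq:pert} is
therefore at most $21L^{-3/2}X\le X/100$.

\paragraph{Quality of the targets.}
By Lemma~\ref{le:scalar}(b), $w_k\le1+F(w)\le(1+m_0+\Delta)X_F(w)/\Delta$. Hence,
by \eqref{eq:active},
\[
\gamma\sum_k\log w_k\le\frac{1+\log(1+m_0+\Delta)}L\,X_F(w)\le X_F(w)/100.
\]
Since $X_F(w)\le F(w)-m+2\Delta$, the function minimized in \eqref{eq:H} is at
least $m+0.98(F(w)-m)-0.04\Delta$. It is strictly convex, and it tends to infinity
both at infinity and at the boundary of the orthant, uniformly in $\xi$. So
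$w_F(\xi)$ exists, is unique and is continuous in $\xi$, and
$\nabla H_F(\xi)=-s\circ w_F(\xi)$.

Next take a minimizer of $F$ and raise every coordinate below $\eps/(200Q)$ to
that value. The cuts do not increase, so $F$ grows by at most $\Delta/100$ by
Lemma~\ref{le:scalar}(b). At the resulting point the logarithmic term of
\eqref{eq:H} contributes at most $\Delta/100$, and the perturbation at most
$3\Delta/100$. Together with the preceding lower bound, this gives
\begin{equation}\label{eq:quality}
m-0.04\Delta\le H_F(\xi)\le m+0.05\Delta,\qquad F(w_F(\xi))\le m+\Delta/10.
\end{equation}
Jensen's inequality then yields $F(W(z(F)))\le m+\Delta/10$.

The function $H_F$ increases with $F$. By \eqref{eq:quality} its total increase
during the phase is at most $2\Delta$. At most $2T$ steps are therefore rejected,
and the phase makes at most $4T$ calls.

\paragraph{Movement in an accepted step.}
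Let $d=z^+-z$. Apply Lemma~\ref{le:gauss} to $f=H_{F^+}-H_F$ with $B=2\Delta$.
Since $4\sqrt Q\,Te^{-L/2}\le1$, we obtain
$\|s\circ(W(z^+)-W(z))\|_2\le2\sqrt L\,\Delta/T$. By Lemma~\ref{le:scalar}(d),
\begin{equation}\label{eq:light}
\sum_{k\in I}\frac{(\eta+2\kappa|d_k|)d_k^2}{p_k^0}
\le\sum_{k\in I}\frac{(W(z_k^+)-W(z_k))^2}{p_k^0}\le\frac{4\Delta T}L.
\end{equation}

For a second estimate, write $t=W^{-1}(w_F(\xi))$ and $t^+=W^{-1}(w_{F^+}(\xi))$.
The function minimized in \eqref{eq:H} is $\Psi$ plus a convex function, and
$F^+\ge F$. Lemma~\ref{le:scalar}(c) thus gives
$f(\xi)\ge\kappa\|t^+-t\|_2^2$. Convexity of $W$ gives $\Ex t\preceq z$ and
$\Ex t^+\preceq z^+$. With $\bar q_k=q(\max\{z_k,z_k^+\})$,
Lemma~\ref{le:scalar}(d) and Cauchy--Schwarz imply
\[
\bar q_kd_k^2\le\bigl(\Ex[W(t_k^+)-W(t_k)]\bigr)^2
\le\tfrac94\,\Ex(t_k^+-t_k)^2\;\Ex[q(t_k)+q(t_k^+)]
\le\tfrac92\,\bar q_k\,\Ex(t_k^+-t_k)^2.
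\]
Consequently
\begin{equation}\label{eq:heavy}
\kappa\|d\|_2^2\le5\Delta/T.
\end{equation}

Let $k\notin I$, so that $\kappa>0$ and $p_k^0>L\eta/(\kappa T^2)$. We claim that
also
\begin{equation}\label{eq:floor}
p_k^0\ge L\sqrt{\Delta/\kappa}\;T^{-5/2}.
\end{equation}
Put $r=\eta^2/(\kappa\Delta)\le\chi$. If $r\ge1/T$, the claim follows from the
bound just stated. If $r<1/T$, then $Q+rQ^2\le2\cT_0^5$. Indeed, either
$\cT_0^5=Q+\chi Q^2$, or $T\ge\cT_0\ge Q^{1/3}$ and $Q+rQ^2\le2Q^{5/3}$.
Condition (P3) now gives
\[
p_k^0\ge\frac{\sqrt{\Delta/\kappa}}{8(QL\sqrt r+\sqrt{QL})}
\ge\frac{\sqrt{\Delta/\kappa}}{16L\,\cT_0^{5/2}},
\]
which implies \eqref{eq:floor}. Combining the two lower bounds on $p_k^0$ with
\eqref{eq:heavy}, we get
\begin{equation}\label{eq:rest}
\sum_{k\notin I}\frac{\eta d_k^2}{p_k^0}\le\frac{5\Delta T}L,\qquad
\sum_{k\notin I}\frac{2\kappa|d_k|^3}{p_k^0}
\le\frac{2\cdot5^{3/2}\Delta T}L\le\frac{23\Delta T}L.
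\end{equation}

\paragraph{Renewal of (P1).}
Before each accepted step, $(1-\tau)p\succeq(1-\tau)^{2T}p^0\succeq p^0/16$. By
\eqref{eq:light}, \eqref{eq:heavy} and \eqref{eq:rest}, the last two terms of
\eqref{eq:step} sum to at most
\[
16\tau^2\cdot\frac{32\Delta T}L+\frac{10\tau\Delta}T\le\frac{\tau\Delta}5.
\]
Let $F_1$ be the last model of the phase and $m_1$ its minimum. Every accepted
step satisfies
\[
\Phi(p^+)-m_1\le(1-\tau)(\Phi(p)-m_1)+0.3\,\tau\Delta.
\]
The last point $p^1$ of the phase therefore has
$\Phi(p^1)-m_1\le(e^{-2}+0.3)\Delta\le\Delta/2$.

\paragraph{Renewal of (P2) and (P3).}
By Lemma~\ref{le:step}(b), $p^1\succeq\bar z/2$, where $\bar z$ is a convex
combination of targets $z(F)$ of the phase. Let $F$ be any model of the phase and
$w=w_F(\xi)$. For every $w'\succeq0$, optimality of $w$ gives
\[
\gamma\sum_k\frac{w'_k}{w_k}
\le\gamma Q+F(w')-F(w)-\sum_k\xi_ks_k(w'_k-w_k)\le2X_F(w').
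\]
The second inequality uses $F(w)\ge m_0$, \eqref{eq:pert}, and the bound
$X_F(w)\le2.1\Delta$ from \eqref{eq:quality}. Moreover
$X_F(w')\le4(F_1(w')-m_1+\Delta/2)$.

By Jensen's inequality we may replace $w_k$ on the left by
$\Ex w_k=W(z_k(F))$, and then, since $1/W$ is convex, by $W(\bar z_k)$. As
$W(\bar z_k/2)\ge W(\bar z_k)/3$, we conclude that
\[
\frac\gamma2\sum_k\frac{w'_k}{W(p_k^1)}\le12\bigl(F_1(w')-m_1+\Delta/2\bigr).
\]
This is (P2) for the next phase.

Finally, the cuts are nonincreasing, so optimality of $w$ implies
$\psi'(w_k)\ge\gamma/w_k$ whenever $\xi_k\ge0$. This event has probability $1/2$.
On it, Lemma~\ref{le:scalar}(a,e) gives
$W^{-1}(w_k)\ge\gamma/(2\eta+2\sqrt{\kappa\gamma})$. Since
$z_k(F)\ge\Ex W^{-1}(w_k)$, we get $p_k^1\ge\gamma/(8\eta+8\sqrt{\kappa\gamma})$.
The right side increases with $\gamma$, so (P3) holds for the next phase.

\paragraph{Number of calls.}
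When the algorithm stops, (P1) and Lemma~\ref{le:step}(a) give \eqref{eq:goal}.
There are $O(L)$ phases of at most $4T$ calls each, and Lemma~\ref{le:bisect}
needs $O(L)$ runs. The total is $O(L^5\cT_0)$, which completes the proof of
Theorem~\ref{th:main}.

\section{Discussion and Conclusions}
\label{sec:discussion}

Theorem~\ref{th:main} fixes, up to logarithmic factors, the best worst-case
guarantee available to any method built like that of \citet{citi}. Momentum, line
searches, stored cuts and randomization are all covered by the lower bound.

The exponent $1/5$ in the accuracy comes from a balance between the two parts of
the constraint. Take $\eta=1/2$ and a threshold $b$. Weights above $b$ have enough
curvature to converge in about $b^{-1/2}$ calls. Weights below $b$ need about
$(Q^2b/\eps)^{1/3}$ calls, by the calculation in \eqref{eq:width}. The two costs
are equal at $(Q^2/\eps)^{1/5}$.

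The theorem counts exact SVM calls in the worst case. It says nothing about
typical data, or about methods that read the Gram matrices directly.
Algorithm~\ref{alg} evaluates expectations of solutions of convex programs between
calls; it shows that the lower bound is sharp, and no claim is made about its
running time. It remains open whether the same number of calls can be reached with
an update as cheap as Citi's, and what the exact logarithmic factors are.

\appendix

\section{Proofs of lemmas}
\label{sec:proofs}

Each proof is a numbered sequence of claims, each followed by its justification.

\subsection{Proof of Lemma~\ref{le:hard}}

Given $\theta\succeq0$, let $\lambda$ be the least-norm minimizer in \eqref{eq:E}.
Put $v=\sum_\ell\lambda_\ell x_\ell$, $\nu=1-\lambda_0$,
$V=\|\mathbf a\|_\theta^2$ and $B=\sum_{k\le n}\theta_k$. The anchor part of $v$ is
$A\mathbf a$ with $A\ge1+g(1-\nu)$. On each column,
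$\beta\nu\le v_k\le(\beta+\rho)\nu$. Optimality means that
$\langle v,x_\ell\rangle_\theta\ge E(\theta)$ for all $\ell$, with equality when
$\lambda_\ell>0$.

\begin{steps}
\item For small $c_2$ we have $T\le n$,\ \ $\rho^2gT\le n\beta^2\eps$\ \ and\ \
$4\rho(\beta+\rho)g\le n\beta^2\eps$.
\pf The definitions give $\rho\le\Gamma/(2\beta\omega)$,
$\rho^2\le\Gamma T/\omega$ and $D\le\beta^2T\omega$. Hence
\[
\rho^2g\le3\Gamma^2T/\omega,\qquad\rho\beta g\le\Gamma\beta^2T+\Gamma^2/\omega.
\]
It thus suffices that $T$ and $Y=\eps T^2/(\omega\beta^2)$ be at most a small
constant times $n$. We have $T\le c_2Q$ and $Q\le3n$. From
$1/\omega\le2\eta T+\sqrt{\kappa T/\eps}$ and $T\le c_2\cT$,
\[
Y\le2\eps T^3+\frac{T^{5/2}}{\sqrt\chi+2/\sqrt n}\le(2c_2^3+c_2^{5/2})\,Q.
\]

\item $\beta^2B\nu\le gVA$.
\pf This is trivial if $\nu=0$. Otherwise $\lambda_\ell>0$ for some $\ell\ge1$, and
$VA+\beta^2B\nu\le\langle v,x_\ell\rangle_\theta
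\le\langle v,x_0\rangle_\theta=(1+g)VA$.

\item If $\theta\in\Theta$, then $V+\beta^2B\le E_0+\eps$.
\pf On an anchor, convexity gives
$q(t_0)\theta_k\le\varphi(\theta_k)+t_0q(t_0)-\varphi(t_0)$. On a column,
$\beta^2\theta_k\le\varphi(\theta_k)+\eps/n$. The right sides sum to
$c(\theta)+E_0-1+\eps$.

\item If $\theta\in\Theta$ and some $k_\ell$ is not heavy, then
$E(\theta)\le(1+\eps)^5E_0$.
\pf By steps 2 and 1,
$\rho\,\theta_{k_\ell}v_{k_\ell}\le4\rho(\beta+\rho)B\nu/n\le\eps VA$. So, with
$\tilde x=(1+2\eps)\mathbf a+\mathbf b$,
\[
\|v\|_\theta^2=E(\theta)\le\langle v,x_\ell\rangle_\theta
\le\langle v,\tilde x\rangle_\theta.
\]
Cauchy--Schwarz and step 3 give
$E(\theta)\le\|\tilde x\|_\theta^2\le(1+2\eps)^2(E_0+\eps)$, and $E_0\ge1$.

\item $\max_\Theta E>(1+\eps)^6E_0$.
\pf Choose $T$ columns that include $k_1,\dots,k_T$. Let $\theta$ equal $\omega$ on
these columns, $0$ on the other columns, and $t_0-\delta$ on the anchors, where
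$\delta=D/(n'q(t_0))$. Since $D\le1/2$, we have $\theta\succeq0$ and
$V=E_0-D\ge1/2$. Since $\delta\le T\omega/n'$ and $T\le n'$,
\[
c(\theta)=1+\kappa n'\delta^2+\kappa T\omega^2\le1+2\eps.
\]
On the chosen columns $v$ has mean $\nu(\beta+\rho/T)$. They therefore contribute
at least $\omega T\nu^2(\beta+\rho/T)^2\ge(D+\Gamma)\nu^2$ to $E(\theta)$. Using
$Vg\ge D+\Gamma$,
\[
E(\theta)\ge V\bigl(1+2g(1-\nu)\bigr)+(D+\Gamma)\bigl(1-2(1-\nu)\bigr)
\ge E_0+\Gamma.
\]
The point $\theta/(1+2\eps)$ lies in $\Theta$ and $E$ is homogeneous. The claim
follows from $1+\Gamma/E_0\ge1+256\eps>(1+\eps)^8$.

\item Statement (a) holds.
\pf If some $k_\ell$ is not heavy, steps 4 and 5 give
$J(\theta)\ge2/((1+\eps)^5E_0)>(1+\eps)J^*$.

\item Statement (b) holds.
\pf Represent the cell $(t,k)$ by the planar point $(t,\theta_k)$. List all sets
of at most $2n$ cells that are cut out by two closed half-planes. Half-planes cut
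at most $P(P-1)+2$ subsets from $P$ planar points \citep{cover}. Here
$P\le nT\le Q^2$, so the list has at most $Q^8$ members.

If $\nu=0$, the empty set serves. If $\nu>0$, then $V>0$ by step 2, because
$\theta\ne0$. Put $h=E(\theta)-\langle v,\mathbf b\rangle_\theta-VA$. The cell
$(t,k)$ of a support vector satisfies $VA\eps t/T+\rho\theta_kv_k=h$, and hence
\[
h-\rho(\beta+\rho)\nu\theta_k\ \le\ VA\eps t/T\ \le\ h-\rho\beta\nu\theta_k.
\]
These inequalities define two half-planes. They admit at most
$1+\rho^2\nu\theta_kT/(VA\eps)$ cells in column $k$. By steps 2 and 1 the total is
at most $n+\rho^2gT/(\beta^2\eps)\le2n$. \qed
\end{steps}

\subsection{Proof of Lemma~\ref{le:bisect}}

One call gives $J(\ones)$. If it is zero, $\ones/Q$ is optimal by
\eqref{eq:range}. Assume that it is positive, and let $\theta^*$ be optimal.

\begin{steps}
\item $J(\theta_\mu)+\mu(c(\theta_\mu)-1)\le(1+\eps)J^*+2\eps\mu$.
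\pf Use $\Phi(\theta^*)\le J^*/\mu+1$ in \eqref{eq:goal}.

\item If $\mu\ge8J^*$, then $c(\theta_\mu)\le1$.
\pf We have $\Phi(\theta^*/2)\le2J^*/\mu+1/2\le3/4$, and
$\frac34(1+\eps)+\eps\le1$ for $\eps\le1/8$.

\item We may assume that $c(\theta_\mu)>1$ at $\mu=\eps J(\ones)$.
\pf Otherwise this $\theta_\mu$ is $3\eps$-optimal, by step 1 and
\eqref{eq:range}.

\item With $O(\log(Q/\eps))$ runs we find $\mu_-<\mu_+\le(1+\eps)\mu_-$ such that
$c(\theta_{\mu_-})>1\ge c(\theta_{\mu_+})$ and $\mu_-<8J^*$.
\pf Bisect $\log\mu$, starting from $\mu_-=\eps J(\ones)$ and $\mu_+=8QJ(\ones)$
and preserving the two inequalities on $c$. They hold initially by steps 2 and 3
and \eqref{eq:range}. The bound on $\mu_-$ follows from step 2.

\item A convex combination $\theta$ of $\theta_{\mu_-}$ and $\theta_{\mu_+}$ is
$27\eps$-optimal.
\pf Choose the coefficients so that the two values of $c$ average to $1$. Then
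$\theta\in\Theta$ by convexity. Averaging step 1 gives
$J(\theta)\le(1+\eps)J^*+2\eps\mu_++(\mu_+-\mu_-)\le(1+27\eps)J^*$. \qed
\end{steps}

\subsection{Proof of Lemma~\ref{le:scalar}}

\begin{steps}
\item $\psi$ is convex and increasing, and (a) holds.
\pf The function $w^2/t+\varphi(t)$ is jointly convex, and it is stationary in $t$
when $w=W(t)$. At that point $\psi'(w)=2w/t$.

\item $W$ is convex and increasing, $1/W$ is convex, and (d) holds.
\pf The derivative $W'=(3q-\eta)/(2\sqrt q)$ is positive, nondecreasing and at
most $\frac32\sqrt q$. For $t'>t$ we have $W(t')-W(t)\ge(t'-t)\sqrt{q(t')}$.
Finally, $\log(1/W)=-\log t-\frac12\log q$ is convex.

\item (b) holds.
\pf We have $w^2/t+\eta t\ge2\sqrt\eta\,w$. If $w\ge1$, then $w^2/t\ge w$ for
$t\le w$ and $\varphi(t)\ge w$ for $t\ge w$. If $0<w\le1$, take $t=w$. Also
$\psi(0)=0$.

\item (c) holds.
\pf By (a), the left side minus the right side equals
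$t'(\sqrt{q(t')}-\sqrt{q(t)})^2$.

\item (e) holds.
\pf If $2\kappa t\le\sqrt{\kappa\gamma}$, then $q(t)\le\eta+\sqrt{\kappa\gamma}$.
Otherwise $\kappa>0$ and $t>\gamma/(2\sqrt{\kappa\gamma})$. \qed
\end{steps}

\subsection{Proof of Lemma~\ref{le:step}}

Let $\alpha$ maximize \eqref{eq:J} at $\theta\succeq0$, with cut coefficients
$a,v$. Then $J(\theta)/\mu=a-\sum_k\theta_kv_k^2$. Put $w=\theta\circ v$.

\begin{steps}
\item $h_{\alpha'}(w)\le h_\alpha(w)$ for every feasible $\alpha'$.
\pf First-order optimality of $\alpha$ and Cauchy--Schwarz for each $G_k$ give
$a'-a\le2\sum_k\theta_k(v_kv'_k-v_k^2)$.

\item Statement (a) holds.
\pf By step 1 and the definition of $\psi$,
$F(w)\le h_\alpha(w)+\sum_k(\theta_kv_k^2+\varphi(\theta_k))=\Phi(\theta)$.

\item For any $p^+\succ0$,\ \
$\Phi(p^+)\le a+\sum_k\bigl[v_k^2(\theta_k^2/p_k^+-2\theta_k)+\varphi(p_k^+)\bigr]$.
\pf For each $\alpha'$ we have
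$a'-\sum_kp_k^+(v'_k)^2\le h_{\alpha'}(w)+\sum_kw_k^2/p_k^+$. Apply step 1 and
maximize over $\alpha'$.

\item In the setting of (b), put $\hat\theta=(1-\tau)p+\tau z^+$ and
$b_k=\sqrt{q(z_k^+)}$. Then
$\Phi(p^+)-(1-\tau)\Phi(p)-\tau F(W(z^+))\le\sum_ke_k$, where
\[
e_k=v_k^2\bigl(\theta_k^2/p_k^+-2\theta_k+\hat\theta_k\bigr)
+\varphi(p_k^+)-\varphi(\hat\theta_k)-\tau z_k^+(v_k-b_k)^2.
\]
\pf By \eqref{eq:J}, $\Phi(p)\ge a+\sum_k[\varphi(p_k)-v_k^2p_k]$. By
Lemma~\ref{le:scalar}(a),
\[
F(W(z^+))\ge a+\sum_k\bigl[\varphi(z_k^+)-v_k^2z_k^++z_k^+(v_k-b_k)^2\bigr].
\]
Combine these with step 3 and the convexity of $\varphi$.

\item $e_k\le\tau^2(\eta+2\kappa|d_k|)d_k^2/((1-\tau)p_k)+2\tau\kappa d_k^2$.
\pf Drop the index $k$ and put $\delta=\hat\theta-\theta=\tau d$. Both $\theta$ and
$\hat\theta$ are at least $(1-\tau)p$. If $d=0$ then $e\le0$.

If $d<0$ and $v^2\ge q(\theta)$, then $p^+=\theta$ and
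$e\le(q(\theta)-v^2)|\delta|\le0$.

If $d<0$ and $v^2<q(\theta)$, then $p^+=\hat\theta$ and
\[
e\le q(\theta)\delta^2/\hat\theta
=(\eta+2\kappa|\delta|)\delta^2/\hat\theta+2\kappa\delta^2.
\]

If $d>0$, then $p^+=\hat\theta$ and $\delta\le\tau z^+$. Cauchy--Schwarz gives
$v^2/\hat\theta\le b^2/\theta+(v-b)^2/\delta$. Therefore
\[
e\le b^2\delta^2/\theta=(\eta+2\kappa d)\delta^2/\theta+2\kappa z\delta^2/\theta,
\]
and the last term is at most $2\tau\kappa d^2$ because $\theta\ge\tau z$.

\item Statement (b) holds.
\pf Steps 4 and 5 give \eqref{eq:step}. The inequality $p^+\succeq\hat\theta$ holds
because $\theta_k>\hat\theta_k$ when $d_k<0$. \qed
\end{steps}

\subsection{Proof of Lemma~\ref{le:gauss}}

The cube has standard Gaussian measure at least $1-2Qe^{-L/2}\ge1/2$.

\begin{steps}
\item $\|\Ex\nabla f(\xi)-\Ex[\xi f(\xi)]\|_2\le\sqrt Q\,Be^{-L/2}$.
\pf The coordinates of $\xi$ are independent, and each has density at most
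$e^{-L/2}$ at $\pm\sqrt L$. Integration by parts in one coordinate leaves a
boundary term of absolute value at most $Be^{-L/2}$.

\item $\|\Ex[\xi f(\xi)]\|_2\le\sqrt L\,\Ex f(\xi)+Be^{-L/2}$.
\pf For a unit vector $e$,
$\Ex[e\TR\xi\,f(\xi)]\le\sqrt L\,\Ex f(\xi)+B\,\Ex(e\TR\xi-\sqrt L)_+$. The last
expectation is at most twice its value for an unconditioned Gaussian vector, and
so at most $2e^{-L/2}/\sqrt{2\pi}$.

\item The lemma holds.
\pf Add steps 1 and 2. \qed
\end{steps}

\end{document}
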